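# A short proof of the bias expansion of the "Minkowski content"-based estimator for grains with positive reach

Claude

*Autonomous unpublished manuscript*

**Abstract**

Camerlenghi and Villa obtained the optimal bandwidth of the "Minkowski content"-based estimator of the mean density from a first order expansion of its bias. Their result concerns germ-grain models in $\mathbb R^d$ of dimension $0<n<d$ whose grains have reach bounded away from zero. It assumes a $C^1$ intensity, a continuous second factorial moment density, suitable integrability conditions and, in codimension one, a condition on the third factorial moment measure. We give a short proof of the expansion under the same assumptions, for all codimensions at once. It rests on Federer's Steiner formula, one integration by parts and the Bonferroni inequalities. The proof also shows that the gradient term in the original formula for $d-n>1$ is identically zero.

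**Keywords:** density estimator, germ-grain model, Minkowski content, positive reach, Bonferroni inequalities

**AMS Classification 2020:** Primary 62G07; Secondary 60D05, 28A75

## 1 Introduction

The mean density of a random closed set $\Theta_n\subset\mathbb R^d$ of dimension $n<d$ describes how much length, area or $n$-dimensional measure the set is expected to carry near each point. A simple way to estimate it at $x$ is to record how often independent copies of $\Theta_n$ meet a ball of small radius $r$ around $x$. Choosing $r$ requires the bias of this procedure, and hence the first two terms in the expansion of the hitting probability as $r\downarrow0$.

The estimator was introduced by Villa, who identified the first term for Boolean models in [10] and for more general germ-grain models in [11]. The second term was found for homogeneous Boolean models in [3]. The general case is the main result of Camerlenghi and Villa [5, Theorems 3 and 4]. Large and moderate deviations were studied afterwards in [4]. We know of no proof of the general expansion other than the one in [5].

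The geometric part of that proof has three ingredients:

- a weighted Minkowski content theorem from [10], extended to product spaces;
- an expansion over the normal bundle by means of the support measures of [8];
- in codimension one, results of [2, 8] on the normals at almost every point, which remove a term containing the gradient of the intensity.

Its probabilistic part rearranges the tail probabilities of the number of grains meeting the ball, separately for $d-n>1$ and $d-n=1$.

Our aim is to prove the same expansion without these three ingredients. We move each point $y$ of the parallel set of a grain $A$ to its nearest point $p(y)\in A$. Integrals over the parallel set then become polynomials in $r$, by the formula that defines the curvature measures. The displacement has no first order effect, because $p(y)-y$ is the gradient of
$$\tfrac12\big(r^2-\operatorname{dist}(y,A)^2\big)_+ ,$$
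a function of size $r^2$ which vanishes outside the parallel set. The probabilistic part reduces to one inequality between integers.

Section 2 fixes the notation and the assumptions, and Section 3 states the results. Section 4 contains particular cases and remarks on the origin of the arguments. The proofs are in Section 5. The facts quoted on sets with positive reach are stated in the Appendix.

## 2 Basics and notation

Throughout, $0<n<d$ are integers and $k:=d-n$. We write $\mathcal H^n$ for the Hausdorff measure, $B_r(x)$ for the closed ball, $b_j$ for the volume of the unit ball of $\mathbb R^j$, and $A_{\oplus r}:=\{y:\operatorname{dist}(y,A)\le r\}$. The reach and the curvature measures $\Phi_i(A;\cdot)$ are defined in the Appendix.

The setting is that of [5]. Let $\Psi$ be a marked point process in $\mathbb R^d$ with mark space $\mathbf K$, and consider the random closed set
$$\Theta_n=\bigcup_{(y,s)\in\Psi}\big(y+Z(s)\big).$$
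The grains $Z(s)$ are compact, contain the origin, depend measurably on $s$ and have Hausdorff dimension at most $n$. The intensity measure and the second factorial moment measure of $\Psi$ are
$$\nu_{[1]}=f(y,s)\,\mathrm dy\,Q(\mathrm ds),\qquad \nu_{[2]}=g(y,s,z,t)\,\mathrm dy\,\mathrm dz\,Q_{[2]}(\mathrm d(s,t)).$$

The *mean density* of $\Theta_n$ is the density of the measure $\mathbb E[\mathcal H^n(\Theta_n\cap\cdot)]$. As in [5], pointwise statements refer to its version [11, Proposition 5]
$$\lambda_{\Theta_n}(x)=\int_{\mathbf K}\int_{Z(s)}f(x-y,s)\,\mathcal H^n(\mathrm dy)\,Q(\mathrm ds).\tag{1}$$

For independent copies $\Theta_n^1,\dots,\Theta_n^N$ of $\Theta_n$ and a bandwidth $r_N>0$, the *"Minkowski content"-based estimator* is
$$\widehat\lambda^{\mu,N}_{\Theta_n}(x):=\frac1{Nb_kr_N^k}\sum_{i=1}^N\mathbf 1_{\{\Theta_n^i\cap B_{r_N}(x)\ne\emptyset\}}.$$
Put $P_r:=\mathbb P(\Theta_n\cap B_r(x)\neq\emptyset)$. The sum above is binomial, so
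$$Bias\big(\widehat\lambda^{\mu,N}_{\Theta_n}(x)\big)=\frac{P_{r_N}}{b_kr_N^k}-\lambda_{\Theta_n}(x),\qquad Var\big(\widehat\lambda^{\mu,N}_{\Theta_n}(x)\big)=\frac{P_{r_N}(1-P_{r_N})}{N(b_kr_N^k)^2}.\tag{2}$$

We now list the assumptions of [5]. In them $K,L\subset\mathbb R^d$ are arbitrary compact sets, $K^s:=K_{\oplus\operatorname{diam}Z(s)}$, and $\alpha$ is a multi-index.

**(R)** There are constants $R,\gamma>0$ and closed sets $\Xi(s)\supseteq Z(s)$ such that, for every $s$, $\operatorname{reach}Z(s)>R$ and
$$\mathcal H^n(\Xi(s)\cap B_r(z))\ge\gamma r^n\qquad(z\in Z(s),\ 0<r<1).$$
Moreover, $m(s):=\mathcal H^n(\Xi(s))$ is $Q$-integrable.

**(M2)** Each $f(\cdot,s)$ is $C^1$. For $|\alpha|\le1$ one has $\sup_{K^s}|D^\alpha f(\cdot,s)|\le\xi^{(\alpha)}_K(s)$, where
$$\int_{\mathbf K}|\Phi_i|(\Xi(s))\,\xi_K^{(\alpha)}(s)\,Q(\mathrm ds)<\infty\qquad(i=0,\dots,n).$$

**($\overline{A3}$)** Each $g(\cdot,s,\cdot,t)$ is continuous, and $\sup_{K^s\times L^t}g(\cdot,s,\cdot,t)\le\xi_{K,L}(s,t)$, where
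$$\int_{\mathbf K^2}m(s)m(t)\,\xi_{K,L}(s,t)\,\mathrm dQ_{[2]}<\infty.$$

**(M4)** The third factorial moment measure is
$$\nu_{[3]}=h(y_1,s_1,y_2,s_2,y_3,s_3)\,\mathrm dy_1\mathrm dy_2\mathrm dy_3\,Q_{[3]}(\mathrm d(s_1,s_2,s_3)),$$
with $h$ continuous in $(y_2,y_3)$. For every $a\in\mathbb R^d$,
$$\mathbf 1_{(a-Z(s_1))_{\oplus1}}(y_1)\sup_{(y_2,y_3)\in K^{s_2}\times L^{s_3}}h\ \le\ \overline\xi_{a,K,L}(s_1,y_1,s_2,s_3),$$
where
$$\int_{\mathbb R^d\times\mathbf K^3}m(s_2)m(s_3)\,\overline\xi_{a,K,L}\,\mathrm dy_1\,\mathrm dQ_{[3]}<\infty.$$

Two comments on these assumptions are needed.

- Decreasing $R$ preserves (R), so we take $R<1$.
- In [5] the weight $|\Phi_i|(\Xi(s))$ serves as an upper bound for the total variation of $\Phi_i(Z(s);\cdot)$, and we read it in this way. One could instead take $\Xi(s)$ to be an $n$-dimensional set with positive reach and use its own curvature measures. The weight for $i=n$ is then $m(s)$. Our proof covers both readings.

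## 3 Optimal bandwidth: the general case

All the geometry we need is in the following lemma on the normalized volume measures
$$\sigma_r^A(\mathrm dy):=\frac{\mathbf 1_{A_{\oplus r}}(y)}{b_kr^k}\,\mathrm dy.$$
The letter $C$ denotes constants depending only on $d$ and $R$.

**Lemma 1.** *Let $A,B\subset\mathbb R^d$ be non-empty compact sets with Hausdorff dimension at most $n$ and reach greater than $R$. Let $p$ be the nearest point projection onto $A$, let $v:=\mathcal H^d(A_{\oplus R})$, and let $0<r\le R$.*

*(a) The mass of $\sigma_r^A$ and the total variations of the measures $\Phi_i(A;\cdot)$ are at most $Cv$.*

*(b) For every continuous $G:\mathbb R^d\times\mathbb R^d\to\mathbb R$,*
$$\lim_{r\downarrow0}\int G\,\mathrm d(\sigma_r^A\otimes\sigma_r^B)=\int_A\int_BG(y,z)\,\mathcal H^n(\mathrm dz)\,\mathcal H^n(\mathrm dy).$$

*(c) For every continuous $\psi:\mathbb R^d\to\mathbb R$,*
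$$\lim_{r\downarrow0}\int\psi(y)\,\frac{y-p(y)}r\,\sigma_r^A(\mathrm dy)=0.$$

*(d) For every $\varphi\in C^1(\mathbb R^d)$,*
$$\lim_{r\downarrow0}\frac1r\Big(\int\varphi\,\mathrm d\sigma_r^A-\int_A\varphi\,\mathrm d\mathcal H^n\Big)=\frac{b_{k+1}}{b_k}\int_A\varphi(y)\,\Phi_{n-1}(A;\mathrm dy).$$
*The expression under the limit has absolute value at most $Cv\sup_{A_{\oplus R}}(|\varphi|+|\nabla\varphi|)$.*

The proof is in Section 5, as are those of the next two statements. With the notation of [5], set
$$\mathcal A_1(x):=\frac{b_{k+1}}{b_k}\int_{\mathbf K}\int_{Z(s)}f(x-y,s)\,\Phi_{n-1}(Z(s);\mathrm dy)\,Q(\mathrm ds),$$
$$\mathcal A_3(x):=\int_{\mathbf K^2}\int_{Z(s)}\int_{Z(t)}g(x-y,s,x-z,t)\,\mathcal H^n(\mathrm dz)\,\mathcal H^n(\mathrm dy)\,Q_{[2]}(\mathrm d(s,t)).$$

**Theorem 2** (cf. [5, Theorems 3 and 4])**.** *Let $0<n<d$. Assume (R), (M2) and $(\overline{A3})$, and assume also (M4) if $d-n=1$. Then, for every $x\in\mathbb R^d$, the quantities $\lambda_{\Theta_n}(x)$, $\mathcal A_1(x)$ and $\mathcal A_3(x)$ are finite, and as $r_N\to0$*
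$$Bias\big(\widehat\lambda^{\mu,N}_{\Theta_n}(x)\big)=\mathcal A(x)\,r_N+o(r_N),\qquad
\mathcal A:=\begin{cases}\mathcal A_1&\text{if }d-n>1,\\ \mathcal A_1-\mathcal A_3&\text{if }d-n=1.\end{cases}$$

By (2) and the theorem, the variance equals $(\lambda_{\Theta_n}(x)+o(1))/(Nb_kr_N^k)$. The asymptotic mean square error is therefore
$$AMSE=\mathcal A(x)^2r_N^2+\frac{\lambda_{\Theta_n}(x)}{Nb_kr_N^k}.$$
If $\lambda_{\Theta_n}(x)>0$ and $\mathcal A(x)\neq0$, differentiation gives its unique minimizer
$$r_N^{o,AMSE}(x)=\Big(\frac{k\,\lambda_{\Theta_n}(x)}{2Nb_k\,\mathcal A(x)^2}\Big)^{\frac1{k+2}}.\tag{3}$$

### 3.1 Case $d-n>1$

In [5, Theorem 3] the coefficient of $r_N$ is written as $\mathcal A_1(x)-\mathcal A_2(x)$, where
$$\mathcal A_2(x):=\frac k{k+1}\sum_{|\alpha|=1}\int_{\mathbf K}\int_{N(Z(s))}D_x^\alpha f(x-y,s)\,u^\alpha\,\mu_n(Z(s);\mathrm d(y,u))\,Q(\mathrm ds).$$
Here $\mu_n$ is the $n$-th support measure on the normal bundle $N(Z(s))$ (see the Appendix). The two statements agree, because every inner integral in $\mathcal A_2$ is zero.

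**Proposition 3.** *For $A$ as in Lemma 1 and every continuous $\psi:\mathbb R^d\to\mathbb R$,*
$$\int_{N(A)}\psi(y)\,u\;\mu_n(A;\mathrm d(y,u))=0.$$
*In particular, $\mathcal A_2\equiv0$ under (R) and (M2).*

Thus Theorem 2 gives [5, Theorem 3], and (3) gives the bandwidth in [5, Eq. (10)]. Support measures are used only for this comparison.

### 3.2 Case $d-n=1$

Since $b_1=2$ and $b_2/b_1=\pi/2$, Theorem 2 is in this case exactly [5, Theorem 4]. When $\lambda_{\Theta_{d-1}}(x)>0$ and $\mathcal A_1(x)\ne\mathcal A_3(x)$, formula (3) becomes [5, Eq. (12)]:
$$r_N^{o,AMSE}(x)=\Big(\frac{\lambda_{\Theta_{d-1}}(x)}{4N(\mathcal A_1(x)-\mathcal A_3(x))^2}\Big)^{1/3}.$$

## 4 Particular cases and concluding remarks

The assumptions of Theorem 2 remain in force.

**Constant intensity.** If $f\equiv c$, then
$$\lambda_{\Theta_n}=c\,\mathbb E_Q[\mathcal H^n(Z)],\qquad \mathcal A_1=c\,\frac{b_{k+1}}{b_k}\,\mathbb E_Q[\Phi_{n-1}(Z;Z)].$$
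The integrability of the total curvatures, assumed separately in [5, Corollary 6], follows from (R) by Lemma 1(a) and inequality (6) below.

**Boolean models.** If $\Psi$ is a Poisson process, then $\nu_{[2]}=\nu_{[1]}\otimes\nu_{[1]}$. Hence $\mathcal A_3=\lambda_{\Theta_n}^2$, as in [5, Section 4.3].

**Smooth grains without boundary.** If the grains are compact smooth $n$-dimensional submanifolds without boundary, then $\Phi_{n-1}(Z(s);\cdot)=0$ by Weyl's tube formula [12]. For $d-n>1$ the bias is then $o(r_N)$ even for a non-constant intensity, and (3) does not apply.

**Origin of the arguments.** Counting the grains that meet the ball, and disposing of the highest factorial moment by dominated convergence, are ideas of [11, Proposition 6] and [5]. The classical Bonferroni inequalities replace the tail sums of [5]. The covering argument for (6) is standard; compare [1, Lemma 7].

Projecting the volume of a parallel set onto the set, and the formula for the gradient of the squared distance, are due to Federer [7]. Recovering the curvature measures from the values of the Steiner polynomial is also a known device, used for instance in [6]. Our integration by parts is related to the derivation of Minkowski's integral formulas from the divergence theorem; see [9] for those formulas on sets with positive reach. The contribution here is to use it in the form of Lemma 1(c), which removes the normal bundle from the bias expansion.

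## 5 Proofs of the main results

### Proof of Lemma 1

Write $\sigma_r=\sigma_r^A$ and $\Phi_i=\Phi_i(A;\cdot)$. By (A.1) and (A.2), every bounded Borel function $\varphi$ on $A$ satisfies
$$\int\varphi\circ p\,\mathrm d\sigma_r=\int_A\varphi\,\mathrm d\mathcal H^n+\sum_{j=1}^n\frac{b_{k+j}}{b_k}\,r^j\int_A\varphi\,\mathrm d\Phi_{n-j}.\tag{4}$$

**(a)** If $|\varphi|\le1$, the polynomial in (A.1) has absolute value at most $v$ on $[0,R]$. All norms on the polynomials of degree at most $d$ are equivalent, so its coefficients have absolute value at most $Cv$. Taking the supremum over $\varphi$ bounds the total variations. The bound on the mass of $\sigma_r$ follows from (4) with $\varphi=1$.

**(b)** By (4), the image of $\sigma_r^A$ under $p$ converges in total variation to $\mathcal H^n|_A$. The same holds for $B$ and its projection $q$, and hence for the product measures. This proves (b) with $G(p(y),q(z))$ in place of $G(y,z)$. By uniform continuity, these two integrands differ by $o(1)$ uniformly on $A_{\oplus r}\times B_{\oplus r}$. Since the masses are bounded by (a), the assertion follows.

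**(c)** The integral has norm at most $Cv\sup_{A_{\oplus R}}|\psi|$, by (a). By uniform approximation on $A_{\oplus R}$, we may therefore assume $\psi\in C^1(\mathbb R^d)$.

The function $w:=\frac12\big(r^2-\operatorname{dist}(\cdot,A)^2\big)_+$ is Lipschitz, satisfies $0\le w\le r^2/2$, and vanishes outside the compact set $A_{\oplus r}$. For $y\in A_{\oplus r}$ we have
$$w(z)\ge\tfrac12\big(r^2-|z-p(y)|^2\big)\quad\text{for all }z,\qquad\text{with equality at }z=y.$$
Hence $\nabla w(y)=p(y)-y$ at every $y\in A_{\oplus r}$ where $w$ is differentiable, and so at almost every $y\in A_{\oplus r}$. Integrating by parts on $\mathbb R^d$ and using (a), we obtain
$$\int\psi(y)\,(y-p(y))\,\sigma_r(\mathrm dy)=-\frac1{b_kr^k}\int_{\mathbb R^d}\psi\,\nabla w\,\mathrm dy=\int w\,\nabla\psi\,\mathrm d\sigma_r=O(r^2).$$
Division by $r$ gives (c).

**(d)** By (4), the expression under the limit equals
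$$\sum_{j=1}^n\frac{b_{k+j}}{b_k}\,r^{j-1}\int_A\varphi\,\mathrm d\Phi_{n-j}+\int\frac{\varphi(y)-\varphi(p(y))}r\,\sigma_r(\mathrm dy).\tag{5}$$
For $y\in A_{\oplus r}$, the segment from $p(y)$ to $y$ lies in $A_{\oplus r}$ and has length at most $r$. The stated bound thus follows from (a) and the mean value theorem.

The sum in (5) tends to the claimed limit. Since $\nabla\varphi$ is uniformly continuous on $A_{\oplus R}$, the last integrand equals $\nabla\varphi(y)\cdot(y-p(y))/r+o(1)$, uniformly on $A_{\oplus r}$. Its integral tends to zero by (a) and by (c) applied to the partial derivatives of $\varphi$. $\square$

### Proof of Theorem 2

Fix $x$ and let $0<r\le R$. Put
$$K:=B_1(x),\qquad \sigma_r^s:=\sigma_r^{Z(s)},\qquad v(s):=\mathcal H^d(Z(s)_{\oplus R}),\qquad \xi:=\sum_{|\alpha|\le1}\xi_K^{(\alpha)}.$$
Since $0\in Z(s)$, we have $x-Z(s)_{\oplus R}\subset K^s$. The bounds in the assumptions therefore apply on all the domains of integration below.

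*Step 1: integrability.* Choose a maximal family of disjoint closed balls of radius $R$ with centres in $Z(s)$. By (R) it has at most $m(s)/(\gamma R^n)$ members. By maximality, the concentric balls of radius $3R$ cover $Z(s)_{\oplus R}$. Thus
$$v(s)\le3^db_dR^k\gamma^{-1}m(s),\tag{6}$$
and the integrals in $(\overline{A3})$ and (M4) stay finite when $m$ is replaced by $v$. Moreover, (M2) gives
$$\int_{\mathbf K}v(s)\,\xi(s)\,Q(\mathrm ds)<\infty.\tag{7}$$
Under the first reading of (M2), this follows from $v(s)=\sum_{i\le n}b_{d-i}R^{d-i}\Phi_i(Z(s);Z(s))$. Under the second it follows from (6). In particular, $\lambda_{\Theta_n}(x)$ is finite by (1), (A.2) and Lemma 1(a).

*Step 2: factorial moments.* Let $E_r:=\{(y,s):x-y\in Z(s)_{\oplus r}\}$. Then $Y:=\Psi(E_r)$ is the number of grains meeting $B_r(x)$, so $P_r=\mathbb P(Y\ge1)$. By the definition of the factorial moment measures,
$$M_j:=\mathbb E[Y(Y-1)\cdots(Y-j+1)]=\nu_{[j]}(E_r^j).$$

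Apply Lemma 1(d) to $\varphi=f(x-\cdot,s)$. The difference quotient there is dominated by $Cv(s)\xi(s)$, which is integrable by (7). By dominated convergence, $\mathcal A_1(x)$ is finite and
$$\frac{M_1}{b_kr^k}=\int_{\mathbf K}\int f(x-y,s)\,\sigma_r^s(\mathrm dy)\,Q(\mathrm ds)=\lambda_{\Theta_n}(x)+\mathcal A_1(x)\,r+o(r).\tag{8}$$

Next apply Lemma 1(b). By Lemma 1(a) and $(\overline{A3})$, the function $Cv(s)v(t)\xi_{K,K}(s,t)$ is an integrable majorant of the inner integral below, so
$$\frac{M_2}{(b_kr^k)^2}=\int_{\mathbf K^2}\iint g(x-y,s,x-z,t)\,\sigma_r^s(\mathrm dy)\,\sigma_r^t(\mathrm dz)\,\mathrm dQ_{[2]}\ \longrightarrow\ \mathcal A_3(x)<\infty.\tag{9}$$

If (M4) holds, bound $h$ by $\overline\xi_{x,K,K}$ and integrate in $y_2,y_3$ using Lemma 1(a). This gives
$$\frac{M_3}{(b_kr^k)^2}\le C\int_{\mathbb R^d\times\mathbf K^3}\mathbf 1_{E_r}(y_1,s_1)\,v(s_2)v(s_3)\,\overline\xi_{x,K,K}\,\mathrm dy_1\,\mathrm dQ_{[3]}\ \longrightarrow\ 0.\tag{10}$$
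The limit follows by dominated convergence, since the indicator tends to zero unless $y_1$ lies in the Lebesgue null set $x-Z(s_1)$.

*Step 3: the Bonferroni inequalities.* For every integer $Y\ge0$,
$$0\le\mathbf 1_{\{Y\ge1\}}-Y+\binom Y2\le\min\Big\{\binom Y2,\binom Y3\Big\},$$
because the middle expression is $0$ for $Y=0$ and $\binom{Y-1}2$ otherwise. Our variable $Y$ is almost surely finite by (8). Taking expectations,
$$0\le P_r-M_1+\tfrac12M_2\le\min\big\{\tfrac12M_2,\tfrac16M_3\big\}.\tag{11}$$

If $k>1$, then (9) and (11) give $P_r=M_1+O(r^{2k})$. By (8),
$$\frac{P_r}{b_kr^k}=\lambda_{\Theta_n}(x)+\mathcal A_1(x)\,r+o(r).$$
If $k=1$, then $b_kr^k=2r$, and (9)–(11) give $P_r=M_1-2\mathcal A_3(x)r^2+o(r^2)$. By (8),
$$\frac{P_r}{2r}=\lambda_{\Theta_n}(x)+\big(\mathcal A_1(x)-\mathcal A_3(x)\big)r+o(r).$$
In both cases the theorem follows from (2). $\square$

### Proof of Proposition 3

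Apply (A.3) to the components of $F(y):=\psi(p(y))\,(y-p(y))$, which vanishes on $A$. We obtain
$$\int_{A_{\oplus r}}F\,\mathrm dy=\sum_{i=0}^{d-1}\frac{(d-i)\,b_{d-i}}{d-i+1}\,r^{d-i+1}\int_{N(A)}\psi(y)\,u\;\mu_i(A;\mathrm d(y,u)).$$
Since $\psi\circ p-\psi=o(1)$ uniformly on $A_{\oplus r}$, parts (a) and (c) of Lemma 1 show that the left side is $o(r^{k+1})$. The right side is a polynomial in $r$, so its coefficient of $r^{k+1}$ vanishes. This is the term $i=n$.

Taking $A=Z(s)$ and $\psi(y)=D_x^\alpha f(x-y,s)$ with $|\alpha|=1$ gives $\mathcal A_2(x)=0$. $\square$

## Appendix: positive reach and curvature measures

The *reach* of a non-empty compact set $A\subset\mathbb R^d$ is the supremum of the numbers $r\ge0$ such that every $y\in A_{\oplus r}$ has a unique nearest point $p(y)$ in $A$. Suppose that $\operatorname{reach}A>R$. Then $p$ is continuous on $A_{\oplus R}$.

**Curvature measures.** Federer's Steiner formula [7, Theorem 5.6] states that there are unique finite signed Borel measures $\Phi_0(A;\cdot),\dots,\Phi_d(A;\cdot)$ on $A$ such that
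$$\int_{A_{\oplus r}}\varphi(p(y))\,\mathrm dy=\sum_{i=0}^db_{d-i}\,r^{d-i}\int_A\varphi(y)\,\Phi_i(A;\mathrm dy)\qquad(0\le r\le R)\tag{A.1}$$
for every bounded Borel function $\varphi$ on $A$. These are the *curvature measures* of $A$. If $A$ has Hausdorff dimension at most $n$, then [7]
$$\Phi_i(A;\cdot)=0\quad(i>n),\qquad\Phi_n(A;\cdot)=\mathcal H^n|_A.\tag{A.2}$$
Both facts are also used in [5]. They are the only results on curvature needed for Lemma 1 and Theorem 2.

**Support measures** (used only in Proposition 3 and in the definition of $\mathcal A_2$). The *normal bundle* $N(A)$ consists of the pairs $(y,u)$, with $y\in A$ and $|u|=1$, such that $p(y+tu)=y$ for $0\le t\le R$. The *support measures* $\mu_0(A;\cdot),\dots,\mu_{d-1}(A;\cdot)$ are the finite signed measures on $N(A)$ determined by
$$\int_{A_{\oplus r}\setminus A}F\,\mathrm dy=\sum_{i=0}^{d-1}(d-i)\,b_{d-i}\int_0^rt^{d-1-i}\int_{N(A)}F(y+tu)\,\mu_i(A;\mathrm d(y,u))\,\mathrm dt\tag{A.3}$$
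for bounded Borel $F$ and $0<r\le R$. This is the positive reach case of [8, Theorem 2.1].

## References

[1] AMBROSIO L., CAPASSO V., VILLA E. (2009). On the approximation of mean densities of random closed sets, *Bernoulli*, **15**, 1222–1242.

[2] AMBROSIO L., COLESANTI A., VILLA E. (2008). Outer Minkowski content for some classes of closed sets, *Math. Ann.*, **342**, 727–748.

[3] CAMERLENGHI F., CAPASSO V., VILLA E. (2014). On the estimation of the mean density of random closed sets, *J. Multivariate Anal.*, **125**, 65–88.

[4] CAMERLENGHI F., MACCI C., VILLA E. (2016). Asymptotic results for multivariate estimators of the mean density of random closed sets, *Electron. J. Stat.*, **10**, 2066–2096.

[5] CAMERLENGHI F., VILLA E. (2015). Optimal bandwidth of the "Minkowski content"-based estimator of the mean density of random closed sets: theoretical results and numerical experiments, *J. Math. Imaging Vision*, **53**, 264–287. Numbering refers to the version of March 20, 2015.

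[6] CHAZAL F., COHEN-STEINER D., MÉRIGOT Q. (2010). Boundary measures for geometric inference, *Found. Comput. Math.*, **10**, 221–240.

[7] FEDERER H. (1959). Curvature measures, *Trans. Amer. Math. Soc.*, **93**, 418–491.

[8] HUG D., LAST G., WEIL W. (2004). A local Steiner-type formula for general closed sets and applications, *Math. Z.*, **246**, 237–272.

[9] HUG D., SANTILLI M. (2022). Curvature measures and soap bubbles beyond convexity, arXiv:2204.04909.

[10] VILLA E. (2010). Mean densities and spherical contact distribution function of inhomogeneous Boolean models, *Stoch. Anal. Appl.*, **28**, 480–504.

[11] VILLA E. (2014). On the local approximation of mean densities of random closed sets, *Bernoulli*, **20**, 1–27.

[12] WEYL H. (1939). On the volume of tubes, *Amer. J. Math.*, **61**, 461–472.
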